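# Exponential Instability of Phase Retrieval and Phase Contrast Tomography for Weak Phase Objects

Claude

*Autonomous unpublished manuscript*

Convergence rates for phase retrieval are usually derived in the contrast transfer function (CTF) model, under a small-phase assumption. For pure phase objects supported in a disc, this linear model is stable with a constant polynomial in the Fresnel number $F$. We show that the Fresnel model from which it is derived does not share this property, however small the bound on the phase and however many distances are recorded. For any fixed finite set of distances and any fixed bound $\varepsilon\le1$ on the phase, the best constant in a Lipschitz or Hölder stability estimate is $\exp(\Theta(F))$. For large $F$ and noise levels $\exp(-cF^{2/3})\le\delta\le1/F$, every reconstruction method has a worst-case error of at least $c(\log1/\delta)^{-1/2}$. The lower bounds extend to tomography with all projection angles. The examples are smooth, but they change sign and oscillate at frequencies proportional to $F$.

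## 1. Introduction

In-line phase contrast imaging recovers the phase shift of a sample from intensities recorded at one or several distances downstream. The dependence on the phase is nonlinear. It is commonly replaced by the CTF model, on the grounds that the phase differences in the sample are small [1, 2]. Under this assumption, Sixou [3] states convergence rates $\delta^{1/3}$ and $\delta^{1/2}$ for phase retrieval and $\delta^{1/8}$ for tomography. He treats only the zero of the transfer function at the origin, relying on additional distances to remove the others.

Maretzke and Hohage [4] later proved that a support constraint makes the linear problem Lipschitz stable. Their constant is exponential in the Fresnel number for general absorbing objects. It becomes polynomial if the object is a pure phase object, or if a second distance is recorded. For the nonlinear problem, one image determines a compactly supported transmittance [5], and stability is raised as an open problem in [6, Section 7]. Without a support constraint or a reference wave, finitely many propagated intensities do not determine a function in $L^2(\mathbb R)$: see Andreys and Jaming [7] for special distances and Fang and Hou [8] for arbitrary ones. Those examples do not have to be unimodular, close to $1$, or equal to $1$ outside a disc.

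It is natural to expect that the rates of [3], with polynomial constants as in [4], extend to the nonlinear model when the phase is small and enough distances are used. We prove that they do not. We construct two weak phase objects whose images are exponentially close at all the prescribed distances. Their difference is a sum of Gaussian beams, which meet in groups on each detector plane. Their common part consists of many weak gratings. These reshape the reference wave at each meeting point so that it is in quadrature with the beams, and the interference term vanishes.

Three ingredients come from earlier work. Gaussian wave packets are used to test stability in [6]. Our arrangement of rays is a variant of the switching components of discrete tomography [9]. Encoding a complex amplitude in the zero order of a phase-only carrier goes back to Kirk and Jones [10].

Section 2 describes the direct problem and states the results for phase retrieval. Section 3 proves them. Section 4 treats tomography.

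## 2. Phase Retrieval in the Fresnel Model

### 2.1. The Direct Problem

Let $\lambda$ be the wavelength, $b$ the radius of the support, and $d_1<\dots<d_J$ the distances. We take $b$ as the unit of length and set

$$F=\frac{2\pi b^2}{\lambda d_J},\qquad t_j=\frac{d_j}{d_J},\qquad g=\min_{1\le j\le J}(t_j-t_{j-1}),\qquad t_0=0 .$$

We write $B(x,r)$ for discs in $\mathbb R^2$, $B=B(0,1)$, $\|\cdot\|$ for the $L^2$ norm, and $\hat u$ for the unitary Fourier transform. The letters $c,C$ denote positive absolute constants, unless stated otherwise.

The Fresnel propagator $D_t$, $t\in\mathbb R$, is the Fourier multiplier $\exp(-it|\xi|^2/2F)$. For $t\neq0$ it is convolution with $\frac{F}{2\pi it}e^{iF|x|^2/2t}$. It is unitary, and $\overline{D_tu}=D_{-t}\bar u$. We set $D_t1=1$. The intensity of a pure phase object, and the distance between two data sets, are

$$I_t(\varphi)=|D_te^{i\varphi}|^2,\qquad d(\varphi,\varphi')=\sum_{j=1}^J\|I_{t_j}(\varphi)-I_{t_j}(\varphi')\| .$$

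For $0<\varepsilon\le1$, the class of weak objects is

$$\mathcal C_\varepsilon=\{\varphi\in C_c^\infty(B;\mathbb R):\ \|\varphi\|_\infty\le\varepsilon\}.$$

All phase differences of such an object are at most $2\varepsilon$. For small $\varepsilon$, the small-relative-phase condition [3, (9)] therefore holds at every frequency and every distance.

### 2.2. The Linear Approach

The CTF operator is the derivative $I_1'(0)$, which is the multiplier $2\sin(|\xi|^2/2F)$. By [4, Theorem 2],

$$\|\varphi\|\le CF\,\|I_1'(0)\varphi\|\qquad\text{for real }\varphi\in L^2(B),\ F\ge1. \tag{1}$$

In the linear model, one distance thus suffices for an error $CF\delta$. On $\mathcal C_\varepsilon$ this implies every Hölder rate $\delta^\kappa$, $0<\kappa\le 1$, with a constant $CF^\kappa$.

### 2.3. Results for the Nonlinear Problem

**Theorem 1.** *There is an absolute constant $C_0$ with the following property. Let $J\ge1$, $0<t_1<\dots<t_J=1$ and $0<\varepsilon\le1$, and put*

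$$\mu=g^6(\varepsilon/2)^{C_0J}.$$

*Let $F\ge3$ and $\delta=e^{-L}$, with $\log F\le L\le\mu F$. Then there are $\varphi_+,\varphi_-\in\mathcal C_\varepsilon$ such that*

$$d(\varphi_+,\varphi_-)\le\delta,\qquad \|\varphi_+-\varphi_-\|\ge\frac{\mu}{\sqrt L}\exp\Big(-\frac{L^3}{(\mu F)^2}\Big). \tag{2}$$

*Both functions are even in $x_1$. They satisfy $\|\varphi_\pm\|_{C^n}\le C_n(F/\mu)^n$ for all $n\ge0$, where $C_n$ depends only on $n$.*

For $0<\kappa\le1$, let $M_\kappa$ be the smallest constant such that

$$\|\varphi-\varphi'\|\le M_\kappa\,d(\varphi,\varphi')^\kappa\qquad\text{for all }\varphi,\varphi'\in\mathcal C_\varepsilon .$$

**Corollary 2.** *Let $F\ge3$.*

*(a) If $\log F\le\log(1/\delta)\le(\mu F)^{2/3}$, every reconstruction method has a worst-case error over $\mathcal C_\varepsilon$, at noise level $\delta$, of at least $\frac\mu6(\log1/\delta)^{-1/2}$.*

*(b) If $\sqrt\kappa\,\mu F\ge2\log F$, then*

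$$F^{-1}\exp\big(\tfrac38\kappa^{3/2}\mu F\big)\le M_\kappa\le\exp(CF).$$

*(c) If $t_j=j/J$, $J\log(2/\varepsilon)\le c\log F$, and $F$ is large in terms of $\kappa$, then $M_\kappa\ge\exp(\frac14\kappa^{3/2}\sqrt F)$.*

By (c), polynomial stability at fixed $\varepsilon$ requires at least a constant times $\log F$ equally spaced distances. For fixed $J$, it still fails when $\varepsilon$ tends to zero like a small power of $1/F$.

## 3. Lower Bounds for Phase Retrieval

### 3.1. Preliminaries

The following identities are standard and follow by completing squares. They hold for $p\in\mathbb R^2$, $\omega>0$, and real $\beta$ with $\gamma=1+\beta t>0$:

$$D_t(e^{iFp\cdot x}u)(x)=e^{iF(p\cdot x-t|p|^2/2)}(D_tu)(x-tp), \tag{3}$$

$$D_t\,e^{-F\omega|x|^2/2}=\frac1{1+i\omega t}\exp\Big(-\frac{F\omega|x|^2}{2(1+i\omega t)}\Big), \tag{4}$$

$$\big|D_t(e^{iF\beta|x|^2/2}u)(x)\big|=\gamma^{-1}\big|(D_{t/\gamma}u)(x/\gamma)\big|. \tag{5}$$

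Let $G(x)=\frac F{2\pi}e^{-F|x|^2/2}$. It has mass $1$, of which $e^{-Fr^2/2}$ lies outside $B(0,r)$. We put $\chi_r=1_{B(0,r)}*G$. For a measurable set $Q\subset\mathbb R^2$, we denote by $\Pi_Q$ both the symbol $(1_Q*G)(\xi/F)\in[0,1]$ and the corresponding multiplier.

The first lemma says that waves follow rays, up to exponentially small errors.

**Lemma 3.** *Let $Y_0,Y\subset B$ and $Q\subset\mathbb R^2$ be measurable, and let $F\ge1$.*

*(a) If $0<t\le2$ and $\operatorname{dist}(Y,Y_0+tQ)\ge r$, the operator $1_YD_t\Pi_Q1_{Y_0}$ has norm at most $3Ft^{-2}e^{-Fr^2/10}$ on $L^2$.*

*(b) If $0<t\le1$ and $\operatorname{dist}(Y,Y_0+tQ)\ge2r$, then*

$$\|D_tu\|_{L^2(Y)}\le\|u\|_{L^2(Y_0^c)}+\|\hat u\|_{L^2((FQ)^c)}+4Ft^{-2}e^{-Fr^2/10}\|u\|.$$

*Proof.* The convolution kernel of $D_t\Pi_Q$ is $\frac F{2\pi}\int_QD_t(e^{iFp\cdot x}G)\,dp$. By (3) and (4), its modulus at $x$ is at most

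$$\Big(\frac F{2\pi}\Big)^2\int_Qe^{-F|x-tp|^2/10}\,dp.$$

On $Y-Y_0$ this is at most $\frac{5F}{2\pi t^2}e^{-Fr^2/10}$. The Hilbert–Schmidt bound gives (a).

For (b), let $Q'$ be the $r$-neighbourhood of $Q$. Then $1-\Pi_{Q'}\le e^{-Fr^2/2}$ on $FQ$. Write

$$u=(1-\Pi_{Q'})u+\Pi_{Q'}1_{Y_0^c}u+\Pi_{Q'}1_{Y_0}u,$$

and apply (a) to the last term. ∎

### 3.2. A Reference Wave Made of Weak Terms

Suppose that $N$ beams of equal modulus meet with phases $z_1,\dots,z_N$. We need a reference wave that is a real multiple of their sum, has constant term $1$, and has only small other terms. For $\nu\in\mathbb Z^N$, write $\deg\nu=\sum_n\nu_n$.

**Lemma 4.** *Let $N\ge4$ and $q(z)=z_1+\dots+z_N$. There is a Laurent polynomial*

$$P(z)=1+\sum_{\nu\in\mathcal N}P_\nu z^\nu$$

*with real coefficients such that $\overline{P(z)}\,q(z)$ is real whenever $|z_1|=\dots=|z_N|=1$. The set $\mathcal N$ has at most $3N^4$ elements. Every $\nu\in\mathcal N$ has a positive entry and a negative entry, satisfies $\sum|\nu_n|\le4$, and has degree $0$ or $2$. Moreover,*

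$$|P_\nu|\le 5/N\quad(\deg\nu=0),\qquad |P_\nu|\le12/N^2\quad(\deg\nu=2).$$

*Proof.* All indices run over $\{1,\dots,N\}$. Let $n_{ab}=N-\#\{a,b\}\ge N/2$, and define

$$q_1(z)=q(z)-\sum_{a,b}\frac1{n_{ab}}\sum_{c\notin\{a,b\}}\frac{z_az_b}{z_c},\qquad P(z)=\frac{q(z)}N\big(q_1(z)+q_1(1/z)\big).$$

On the torus, $q_1(z)+q_1(1/z)$ is real, so $\bar Pq$ is real.

Write the outer factor as $q=\sum_dz_d$. In $q(z)q_1(z)$, the terms with $d=c$ cancel $q^2$ exactly. This leaves

$$q(z)q_1(z)=-\sum_{a,b,d}\ \sum_{c\notin\{a,b,d\}}\frac1{n_{ab}}\frac{z_az_bz_d}{z_c}.$$

Each monomial has degree $2$, has a negative exponent, and occurs at most six times. The other part is

$$q(z)q_1(1/z)=\sum_{a,d}\frac{z_d}{z_a}-\sum_{a,b,d}\ \sum_{c\notin\{a,b\}}\frac1{n_{ab}}\frac{z_cz_d}{z_az_b}.$$

The first sum has constant term $N$, and its other coefficients equal $1$. The second has no constant term, since the exponent of $z_c$ is positive. Each of its monomials occurs at most $2N$ times. A nonconstant monomial of degree $0$ has exponents of both signs. Dividing by $N$ gives the assertions. ∎

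### 3.3. The Arrangement of Rays

From now on,

$$\eta=\varepsilon/30,\qquad N=\lceil100\eta^{-3}\rceil,\qquad T=\{\pm t_1,\dots,\pm t_J\},\qquad T_0=T\cup\{0\}.$$

Distinct elements of $T_0$ differ by at least $g$. Negative times are needed because a real function produces each beam together with its conjugate. We identify real numbers with points of the $x_2$-axis.

Choose numbers $k_{\sigma,n}\in[\frac1{200J},\frac1{100J}]$ for $\sigma\in T$ and $1\le n\le N$. For $a\in\{1,\dots,N\}^T$, define a *main ray* and its slope by

$$\ell_a(t)=\sum_{\sigma\in T}(t-\sigma)k_{\sigma,a_\sigma},\qquad p_a=\sum_{\sigma\in T}k_{\sigma,a_\sigma}\in\big[\tfrac1{100},\tfrac1{50}\big].$$

We call the points $\ell_a(t)$, $t\in T_0$, *main points*.

The point $\ell_a(\tau)$, $\tau\in T$, does not depend on $a_\tau$. Thus $N$ main rays meet there. A *spot* is a label $s=(\tau,(a_\sigma)_{\sigma\ne\tau})$. We denote its $N$ rays by $a(s,n)$, where $a(s,n)_\tau=n$, and their meeting point by $y_s$.

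For $\nu\in\mathcal N$, the *auxiliary ray* $\ell_{s,\nu}$ passes through $y_s$ at time $\tau$, with slope $p_{s,\nu}=\sum_n\nu_np_{a(s,n)}$. Explicitly,

$$\ell_{s,\nu}(t)=(t-\tau)\sum_n\nu_nk_{\tau,n}+\sum_{\sigma\ne\tau}\big(\tau-\sigma+(t-\tau)\deg\nu\big)k_{\sigma,a_\sigma}. \tag{6}$$

For $|t|\le1$ we have $|\ell_a(t)|\le1/25$ and $|\ell_{s,\nu}(t)|\le1/5$. Also $|p_{s,\nu}|\le2/25$.

If $\deg\nu=2$, the starting point $\ell_{s,\nu}(0)$ does not depend on $a_{-\tau}$. The $N$ pairs $(s,\nu)$ obtained by varying $a_{-\tau}$ form a *cluster*. A pair with $\deg\nu=0$ is a cluster by itself. Each cluster $\Gamma$ has a single starting point $x_\Gamma$, and Lemma 4 gives

$$\sum_{(s,\nu)\in\Gamma}|P_\nu|\le12/N. \tag{7}$$

Put $\rho=c_0g^3J^{-5}N^{-4J-8}$, where $c_0\le10^{-3}$ is a small absolute constant. Two points are called *separated* if their distance is at least $30\rho$.

**Lemma 5.** *The numbers $k_{\sigma,n}$ can be chosen so that the following hold.*

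1. *Main points $\ell_a(t)$ and $\ell_{a'}(t')$ are separated, unless $t=t'$ and $a_\sigma=a'_\sigma$ for all $\sigma\ne t$.*
2. *If $s$ has time $\tau$ and $t\in T_0\setminus\{\tau\}$, then $\ell_{s,\nu}(t)$ is separated from every main point.*
3. *The starting points of distinct clusters are separated.*
4. *If $(s,\nu),(s',\nu)\in\Gamma$ and $t\in T$, then $x_\Gamma+t(p_{s,\nu}-p_{s',\nu})$ is separated from every main point.*
5. *For all $a,a',j$ and all $n\in\mathbb Z$, the point $\ell_a(2nt_j)$ is separated from $\ell_{a'}(t_j)$ and from $\ell_{a'}(-t_j)$.*

*Proof.* Each difference to be bounded is a linear form in the $k_{\sigma,n}$. We check that it has a coefficient of modulus at least $g$.

For 1, suppose first that $t\ne t'$, with $t\ne0$, say. The variable $k_{t,a'_t}$ has coefficient $t'-t$ in $\ell_{a'}(t')$ and is absent from $\ell_a(t)$. If instead $t=t'$ and $a_\sigma\ne a'_\sigma$ for some $\sigma\neq t$, use $k_{\sigma,a_\sigma}$.

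For 2, each $\nu$ has at least two nonzero entries. So (6) contains at least two of the variables $k_{\tau,\cdot}$, with coefficients of modulus at least $g$. A main point contains at most one of them. The same argument gives 4, because $p_{s,\nu}-p_{s',\nu}$ contains none of them.

It also gives 3 when the two clusters have different times $\tau$. If the times agree and $\nu\ne\nu'$, use a coefficient $-\tau(\nu_n-\nu_n')\ne0$. If $\tau$ and $\nu$ both agree, the spots differ in some $a_\sigma$, with $\sigma\ne-\tau$ when $\deg\nu=2$. The coefficient of $k_{\sigma,a_\sigma}$ is then $\tau-\sigma$ in degree $0$ and $-\tau-\sigma$ in degree $2$.

For 5, let $\tau=\pm t_j$. The variable $k_{\tau,a_\tau}$ is absent from $\ell_{a'}(\tau)$. Its coefficient in $\ell_a(2nt_j)$ is an odd multiple of $t_j$. Only $|n|\le100/g$ needs to be considered, since otherwise $|\ell_a(2nt_j)|>1$.

At most $CJ^2N^{2J+4}/g$ points occur, and hence at most $CJ^4N^{4J+8}/g^2$ forms. Choose the $k_{\sigma,n}$ independently and uniformly. Each form has modulus below $30\rho$ with probability at most $CJ\rho/g$. For small $c_0$, these probabilities sum to less than $1$. ∎

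### 3.4. Construction of the Two Objects

Fix a parameter $E$ with $1\le E\le\rho^2F/4$, and put

$$\omega=\frac E{\rho^2F}\le\frac14 .$$

Note that $F\omega\ge1$. A quantity is called *negligible* if it is at most $CF^Ce^{-cE}$. We write $u\approx v$ if $\|u-v\|$ is negligible.

The numbers $J$, $N$, $1/\eta$, $1/g$, and the number of rays are all at most $1/\rho\le F$. Negligibility is therefore preserved under multiplication by these numbers and under summation over rays. We will choose $E$ so that the negligible quantities occurring below are at most $F^{-2}$, and we use this freely.

Let $\|u\|_*=\|u\|_{L^1}+\|u\|_\infty$. We say that $u$ is *concentrated at $(x_0,p)$ with radius $r$* if:

- $\|u\|_*$ and $\|\hat u\|_*$ are at most $CF^C$;
- $u$ is negligible in $\|\cdot\|_*$ outside $B(x_0,r)$;
- $\hat u$ is negligible in $\|\cdot\|_*$ outside $B(Fp,Fr)$.

If $u$ and $v$ are concentrated at $(x_0,p)$ and $(x_0,p')$ with radius $r$, Young's inequality shows that $u\bar v$ is concentrated at $(x_0,p-p')$ with radius $2r$.

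#### 3.4.1. The Difference of the Objects

Define Gaussian beams $b_a(t)=D_tb_a(0)$ and a real function $\psi$ by

$$b_a(0)(x)=e^{iFp_a\cdot(x-\ell_a(0))}e^{-F\omega|x-\ell_a(0)|^2/2},\qquad \psi_a=\operatorname{Re}b_a(0),\qquad \psi=\sum_a\psi_a .$$

By (3) and (4), for $|t|\le1$,

$$|b_a(t)(x)|\le e^{-F\omega|x-\ell_a(t)|^2/4}.$$

Since $F\omega\rho^2=E$, the beam is negligible in $\|\cdot\|_*$ outside $B(\ell_a(t),\rho)$. Lemma 5(1) then gives $\|\psi\|_\infty\le2$.

At the time $\tau$ of a spot $s$, its $N$ beams have a common modulus $r_s(x)\le1$. Write

$$b_{a(s,n)}(\tau)=r_s\,z_{s,n},\qquad |z_{s,n}|=1,\qquad z_s=(z_{s,n})_{n\le N}.$$

By (3) and (4), up to a constant factor of modulus one,

$$z_s(x)^\nu=e^{iFp_{s,\nu}\cdot(x-y_s)}e^{iF\beta|x-y_s|^2/2},\qquad \beta=\frac{\omega^2\tau\deg\nu}{1+\omega^2\tau^2},\qquad|\beta|\le\frac18. \tag{8}$$

Let $S_j$ be the set of spots with $\tau=\pm t_j$. The discs $Y_s=B(y_s,\rho)$ are disjoint. Put $Z_s=z_s$ if $\tau>0$, and $Z_s=\bar z_s$ if $\tau<0$. Since $D_t\psi_a=\frac12\big(b_a(t)+\overline{b_a(-t)}\big)$, we obtain

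$$D_{t_j}\psi\approx H_j:=\frac12\sum_{s\in S_j}1_{Y_s}\,r_s\,q(Z_s),\qquad \|H_j\|_\infty\le N. \tag{9}$$

#### 3.4.2. The Common Part

Our aim is to replace the reference wave $1$ by $P(Z_s)$ on each $Y_s$. Propagate the required terms back to the object plane:

$$A_{s,\nu}=D_{-\tau}\big(\chi_{2\rho}(\cdot-y_s)\,z_s^\nu\big),\qquad A=\sum_{s,\nu}\operatorname{sgn}(\tau)P_\nu A_{s,\nu}.$$

Here $\tau$ is the time of $s$.

**Lemma 6.** *For $|t|\le1$, the function $D_tA_{s,\nu}$ is bounded by $4$ and is negligible in $\|\cdot\|_*$ outside $B(\ell_{s,\nu}(t),4\rho)$. The function $A_{s,\nu}$ is concentrated at $(\ell_{s,\nu}(0),p_{s,\nu})$ with radius $4\rho$. Finally, $\|A\|_\infty\le48/N$ up to a negligible error.*

*Proof.* Let $\gamma=1+\beta(t-\tau)\in[\frac34,\frac54]$ and $t'=(t-\tau)/\gamma$, so that $|t'|\le8/3$. By (3), (5) and (8),

$$|D_tA_{s,\nu}(x)|\le\gamma^{-1}\big(1_{B(0,2\rho)}*|D_{t'}G|\big)\Big(\frac{x-\ell_{s,\nu}(t)}\gamma\Big).$$

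By (4), $\|D_{t'}G\|_{L^1}=\sqrt{1+t'^2}\le3$ and $|D_{t'}G(x)|\le Fe^{-F|x|^2/17}$. As $4\rho/\gamma\ge3\rho$, the first assertion follows.

The function $\chi_{2\rho}e^{iF\beta|x|^2/2}$ is the integral over $|y|<2\rho$ of $G(x-y)e^{iF\beta|x|^2/2}$. The Fourier transform of this Gaussian has modulus at most $e^{-|\xi-F\beta y|^2/4F}$, and $|\beta y|\le\rho/4$. Since $D_{-\tau}$ preserves the modulus of the Fourier transform, the second assertion follows.

The last assertion follows from the first, (7), and Lemma 5(3). ∎

Let $X=\sum_\Gamma\chi_{5\rho}(\cdot-x_\Gamma)$. The discs $B(x_\Gamma,5\rho)$ are disjoint, so $0\le X\le1$. On each $B(x_\Gamma,4\rho)$ the function $1-X$ is negligible. Each term of $X$ is concentrated at $(x_\Gamma,0)$ with radius $6\rho$, as one sees from the Gaussian decay of $G$ and $\hat G$. Define

$$m_0=1+X^2(A-\bar A)-\eta^2X^2-4\eta^{-4}|A|^2 .$$

The last two terms will allow us to realize $m_0$ with a pure phase object. They do not affect the spots.

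**Lemma 7.** *For $s\in S_j$, the function $D_{t_j}m_0-P(Z_s)$ is negligible in $L^2(Y_s)$.*

*Proof.* We have $X^2(A-\bar A)\approx A-\bar A$ and

$$D_{t_j}(A-\bar A)=D_{t_j}A-\overline{D_{-t_j}A}.$$

Consider a term $D_{\pm t_j}A_{s',\nu}$. If $\pm t_j$ is not the time of $s'$, the term is negligible on $Y_s$ by Lemmas 6 and 5(2). If $\pm t_j$ is the time of $s'$ and $s'\ne s$, it is negligible by Lemmas 6 and 5(1).

Only the terms $D_\tau A_{s,\nu}=\chi_{2\rho}(\cdot-y_s)z_s^\nu$ remain, and $1-\chi_{2\rho}(\cdot-y_s)$ is negligible on $Y_s$. For $\tau=t_j$ they contribute $P(z_s)-1$. For $\tau=-t_j$ the two minus signs cancel, and they contribute $\overline{P(z_s)}-1=P(\bar z_s)-1$.

In $X^2$ and $|A|^2$, products of terms from distinct clusters are negligible in $L^2$, by Lemma 5(3). Every other product is concentrated with radius $12\rho$ at a point $(x_\Gamma,p_{s',\nu}-p_{s'',\nu})$, where $(s',\nu),(s'',\nu)\in\Gamma$, possibly with $s'=s''$. By Lemma 5(4), Lemma 3(b) applies with $Y=Y_s$ and $r=\rho$, because $30-1-12-12\ge2$. These products are therefore negligible on $Y_s$ after propagation. ∎

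#### 3.4.3. Encoding by a Small Phase

Fix a smooth radial function $0\le\Theta\le1$, compactly supported in $B$ and equal to $1$ on $B(0,1/2)$. Let $w_2,w_3,w_4$ be obtained by applying the multiplier $\Theta(\xi/F)$ to

$$\eta X,\qquad 2\eta^{-2}\operatorname{Re}A,\qquad 2i\eta^{-2}\operatorname{Im}A,$$

respectively. By frequency concentration, this changes the three functions negligibly in $L^2$ and in $L^\infty$. Lemma 6 and the choice of $N$ give $\sum_n\|w_n\|_\infty\le4\eta$.

Put $\Lambda=4+4/g$ and $\zeta=e^{i\Lambda Fx_2}$, and define

$$W=w_2\zeta^2+w_3\zeta^3+w_4\zeta^4,\qquad \theta=2\operatorname{Im}\log(1+W).$$

Then $|\theta|\le\pi|W|\le4\pi\eta\le\varepsilon/2$. Also, $\theta$ is negligible in $L^2$ outside the discs $B(x_\Gamma,6\rho)$.

**Lemma 8.** *For $s\in S_j$, the function $D_{t_j}e^{i\theta}-P(Z_s)$ is negligible in $L^2(Y_s)$.*

*Proof.* Expand

$$e^{i\theta}=\frac{1+W}{1+\overline W}=(1+W)\sum_{k\ge0}(-\overline W)^k$$

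into monomials in $w_n$, $\bar w_n$ and $\zeta^{\pm1}$. Apart from the leading $1$, the series converges absolutely in $L^2$. The terms with total power $\zeta^0$ sum to

$$m_1=1-|w_2|^2-|w_3|^2-|w_4|^2+w_4\bar w_2^{\,2},$$

and $m_1\approx m_0$.

Consider a term with total power $\zeta^n$, $n\ne0$, coming from $(-\overline W)^k$. Then $n\le4-2k$. The term thus has at most $k+1\le3+|n|/2\le4|n|$ factors of the form $w_l$ or $\bar w_l$, each with spectrum in $B(0,F)$. Its spectrum lies in

$$\{|\xi|\ge(\Lambda-4)|n|F\}\subset\{|\xi|\ge4F/g\}.$$

So $v=e^{i\theta}-m_1$ has spectrum in the latter set. Since $|v|\le C\sum|w_n|$, we have $\|v\|\le CF^C$, and $v$ is negligible in $L^2$ outside $B$.

Apply Lemma 3(b) with $Y_0=B$, $Y=Y_s$, $Q=\{|p|\ge4/g\}$ and $r=1$. It shows that $D_{t_j}v$ is negligible on $Y_s$. Lemma 7 completes the proof. ∎

#### 3.4.4. The Two Phases

Set

$$\alpha=\frac\varepsilon{10}e^{-\omega^2E},\qquad \varphi_\pm=\Theta\cdot\big(\theta\pm\arcsin(\alpha\psi)\big). \tag{10}$$

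Since $|\alpha\psi|\le\varepsilon/5$, both functions belong to $\mathcal C_\varepsilon$.

The functions $\theta$ and $\psi$ are negligible in $L^2$ outside $B(0,1/2)$. Their product is negligible in $L^2$, by Lemma 5(2) with $t=0$. Using also Lemma 5(1), we get

$$e^{i\varphi_\pm}\approx e^{i\theta}+\sum_aR_a\pm i\alpha\psi,\qquad R_a=\sqrt{1-\alpha^2\psi_a^2}-1. \tag{11}$$

The terms $R_a$ need not be negligible, but they miss the spots. This is where the value of $\alpha$ is used.

**Lemma 9.** *For $s\in S_j$ and every $a$, the function $D_{t_j}R_a$ is negligible in $L^2(Y_s)$.*

*Proof.* Since $|R_a|\le|\psi_a|$, the function $R_a$ is negligible outside $Y_0=B(\ell_a(0),\rho)$. Let $Q=\bigcup_{l\in\mathbb Z}B(2lp_a,\rho)$.

We have $R_a=\sum_{n\ge1}e_n\alpha^{2n}\psi_a^{2n}$ with $|e_n|\le1$. With $x'=x-\ell_a(0)$, the function $\psi_a^{2n}$ is a convex combination of

$$e^{2ilFp_a\cdot x'}e^{-nF\omega|x'|^2},\qquad|l|\le n .$$

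Outside $B(0,F\rho)$, the Fourier transform of $e^{-nF\omega|x|^2}$ has $L^2$ norm at most $2e^{-F\rho^2/(4n\omega)}=2e^{-E/(4n\omega^2)}$. By the inequality between arithmetic and geometric means,

$$\|\hat R_a\|_{L^2((FQ)^c)}\le2\sum_{n\ge1}10^{-2n}\exp\Big(-2n\omega^2E-\frac E{4n\omega^2}\Big)\le e^{-E}.$$

Finally, $\ell_a(0)+2lt_jp_a=\ell_a(2lt_j)$. Lemma 5(5) gives $\operatorname{dist}(Y_s,Y_0+t_jQ)\ge27\rho$, so Lemma 3(b) applies. ∎

### 3.5. Proof of Theorem 1

Let $m=\frac12(e^{i\varphi_+}+e^{i\varphi_-})$ and $h=\frac1{2i}(e^{i\varphi_+}-e^{i\varphi_-})$. We have the exact identity

$$I_t(\varphi_+)-I_t(\varphi_-)=-4\operatorname{Im}\big(\overline{D_tm}\,D_th\big).$$

The function $m-1$ is supported in $B$ and bounded by $2$, so $\|D_{t_j}m\|_\infty\le1+F/g$. By (9) and (11), $D_{t_j}h\approx\alpha H_j$. By (11) and Lemmas 8 and 9, $D_{t_j}m-P(Z_s)$ is negligible in $L^2(Y_s)$ for $s\in S_j$. Since $H_j$ is bounded by $N$ and supported on these discs,

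$$I_{t_j}(\varphi_+)-I_{t_j}(\varphi_-)\approx-2\alpha\sum_{s\in S_j}1_{Y_s}\,r_s\operatorname{Im}\big(\overline{P(Z_s)}\,q(Z_s)\big)=0 .$$

The last equality is Lemma 4. Hence $d(\varphi_+,\varphi_-)$ is negligible.

We now fix the parameters. Take $E=C_1L$. Since $L\ge\log F\ge1$, a sufficiently large absolute constant $C_1$ makes all the negligible quantities used in the proof at most $e^{-2L}\le\min(\delta,F^{-2})$.

We have $N\le(2/\varepsilon)^C$ and $J\le2^J$. For any prescribed absolute $c>0$, a large $C_0$ therefore gives $\mu\le c\rho^2$. In particular, $L\le\mu F$ implies $E\le\rho^2F/4$, as required. This proves the first inequality in (2).

For the second, direct integration gives

$$\|\psi_a\|^2\ge\frac{\pi}{2F\omega}=\frac{\pi\rho^2}{2E}.$$

Since $\rho/\sqrt E\ge2F^{-1/2}$, the negligible errors can be absorbed, and $\|\psi\|_{L^2(B(\ell_a(0),\rho))}\ge\rho/\sqrt E$. On this disc $\Theta=1$, so $|\varphi_+-\varphi_-|\ge2\alpha|\psi|$. Therefore

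$$\|\varphi_+-\varphi_-\|\ge\frac{\varepsilon\rho}{5\sqrt{C_1L}}\exp\Big(-\frac{C_1^3L^3}{(\rho^2F)^2}\Big).$$

As $\rho\le\varepsilon$ and $\mu\le c\rho^2$ with $c$ as small as we wish, (2) follows.

All centres and slopes lie on the $x_2$-axis, and all cutoffs are radial. Hence $\varphi_\pm$ are even in $x_1$.

The function $W$ is bounded by $1/2$ and has spectrum in $B(0,5\Lambda F)\subset B(0,F/\rho)$. Bernstein's inequality gives $\|W\|_{C^n}\le C_n(F/\rho)^n$. The same bound holds for $\psi$, which is bounded by $2$ and is a sum of at most $1/\rho$ Gaussians with $C^n$ norms at most $C_nF^n$. The chain rule in (10) gives the stated derivative bounds. ∎

### 3.6. The Order of the Exponent

The next estimate serves only to show that the exponent in Corollary 2(b) has the right order in $F$. It adapts the twin-image argument of [4, Section 3], and we claim no novelty for it.

We use Nazarov's inequality [11]: for $S,\Sigma\subset\mathbb R$ of finite measure and $v\in L^2(\mathbb R)$,

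$$\|v\|^2\le Ce^{C|S||\Sigma|}\Big(\int_{S^c}|v|^2+\int_{\Sigma^c}|\hat v|^2\Big).$$

**Proposition 10.** *If $F\ge3$ and $\varphi,\varphi'\in\mathcal C_1$, then $\|\varphi-\varphi'\|\le e^{CF}\|I_1(\varphi)-I_1(\varphi')\|$.*

*Proof.* Let $u=e^{i\varphi}-e^{i\varphi'}$, so that $\|\varphi-\varphi'\|\le\frac\pi2\|u\|$.

The function $|D_1(e^{i\varphi}-1)(x)|^2$ is $F^2$ times the squared modulus, at $Fx$, of the Fourier transform of a function supported in $B$. Its spectrum therefore lies in $\{|\xi|\le2F\}$. Outside this disc, $f=I_1(\varphi)-I_1(\varphi')$ and $v=D_1u+D_{-1}\bar u$ have the same Fourier transform.

Let $K\ge4$ and $Q=\{|p|\ge K\}$. Then $\Pi_Q\le e^{-FK^2/8}$ for $|\xi|\le2F$, and $\Pi_Q\ge1/2$ for $|\xi|\ge(K+1)F$. Thus

$$2\int\Pi_Q|\hat u|^2+2\operatorname{Re}\langle\Pi_QD_2u,\bar u\rangle=\int\Pi_Q|\hat v|^2\le\|f\|^2+4e^{-FK^2/8}\|u\|^2 .$$

Bounding the inner product by Lemma 3(a), with $t=2$ and $r=K$, we obtain

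$$\int_{|\xi|\ge(K+1)F}|\hat u|^2\le\|f\|^2+6Fe^{-FK^2/10}\|u\|^2 .$$

By Nazarov's inequality in $x_1$, integrated over $x_2$, the left side is at least $e^{-CKF}\|u\|^2$. For a large absolute $K$, this absorbs the last term. ∎

*Proof of Corollary 2.* (a) The data of $\varphi_+$ are within $\delta$ of the exact data of both objects. Any method applied to them has an error of at least $\frac12\|\varphi_+-\varphi_-\|$ for one of the two. The hypothesis implies $\mu F\ge1$, so Theorem 1 applies, and the exponential in (2) is at least $1/e$.

(b) Take $L=\frac12\sqrt\kappa\,\mu F$ in (2). Then $\kappa L-L^3/(\mu F)^2=\frac38\kappa^{3/2}\mu F$ and $\mu/\sqrt L\ge1/F$. This gives the lower bound. The upper bound follows from Proposition 10 and $\|\varphi-\varphi'\|\le4$.

(c) Here $g=1/J\ge(\varepsilon/2)^J$. For $c=1/(2C_0+12)$, we get $\mu\ge(\varepsilon/2)^{(C_0+6)J}\ge F^{-1/2}$. Now apply (b). ∎

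## 4. Lower Bounds for Phase Contrast Tomography

Let $f$ be a real function supported in the unit ball of $\mathbb R^3$. It represents the refractive index decrement, with the physical constant absorbed. At the angle $\vartheta$ about the $z$-axis, the phase is the parallel projection $\mathcal R_\vartheta f(x_\vartheta,z)$. Recording all angles does not remove the instability.

**Theorem 11.** *Under the assumptions of Theorem 1, there are smooth real functions $f_\pm$, compactly supported in the unit ball, with $\|f_\pm\|_{C^1}\le C(F/\mu)^3$ and the following properties. For every angle $\vartheta$,*

$$\mathcal R_\vartheta f_\pm\in\mathcal C_\varepsilon,\qquad d(\mathcal R_\vartheta f_+,\mathcal R_\vartheta f_-)\le\delta ,$$

*while*

$$\|f_+-f_-\|_{L^2(\mathbb R^3)}\ge\frac\mu{2\sqrt L}\exp\Big(-\frac{L^3}{(\mu F)^2}\Big).$$

*Proof.* Take $\varphi_\pm$ from Theorem 1. Since they are even in the first variable,

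$$\Psi_\pm(r,z)=r^{-1}\partial_1\varphi_\pm(r,z)=\int_0^1\partial_1^2\varphi_\pm(ur,z)\,du$$

is smooth and even in $r$. Define the inverse Abel transforms

$$f_\pm(x,y,z)=-\frac1{2\pi}\int_{\mathbb R}\Psi_\pm\big(\sqrt{x^2+y^2+v^2},z\big)\,dv .$$

These are smooth, compactly supported in the unit ball, and invariant under rotations about the $z$-axis. Moreover $\|f_\pm\|_{C^1}\le C\|\varphi_\pm\|_{C^3}$. Polar coordinates in the two integration variables give

$$\mathcal R_\vartheta f_\pm(x_\vartheta,z)=-\int_{|x_\vartheta|}^\infty\Psi_\pm(r,z)\,r\,dr=\varphi_\pm(x_\vartheta,z).$$

Chords of the ball have length at most $2$, so $\|\varphi_+-\varphi_-\|^2\le2\|f_+-f_-\|^2$. The assertions follow from (2). ∎

Fix the distances, $\varepsilon$, and $0<\kappa\le1$. Consider an estimate

$$\|f-f'\|\le M\big(\|f\|_{W^{1,2}}+\|f'\|_{W^{1,2}}\big)^{1-\kappa}\ \sup_\vartheta d(\mathcal R_\vartheta f,\mathcal R_\vartheta f')^\kappa$$

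for all smooth objects in the unit ball whose projections lie in $\mathcal C_\varepsilon$. With $\kappa=1/8$, this is the form that the rate of [3, Proposition 13] would take in the nonlinear model. The $W^{1,2}$ norms in Theorem 11 are polynomial in $F$. Taking $L=\frac12\sqrt\kappa\,\mu F$, we conclude that $M\ge\exp(\frac14\kappa^{3/2}\mu F)$ for all large $F$.

## 5. Conclusion

For pure phase objects in a disc, the CTF model has the polynomial stability (1). The Fresnel model has Lipschitz and Hölder constants $\exp(\Theta(F))$, for every fixed bound $\varepsilon\le1$ on the phase and every fixed finite set of distances. The exponential lower bound persists in tomography. A small phase and additional distances are therefore not sufficient to transfer linear convergence rates with polynomial constants.

These are worst-case, asymptotic statements. The constant $\mu$ is very small and has not been optimized. The examples change sign and oscillate at frequencies proportional to $F$. The results do not exclude polynomial stability for typical objects, under a sign constraint, or under derivative bounds independent of $F$. We also leave open whether some number of equally spaced distances of order $\log F$ is sufficient.
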